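# A Logarithmic Law for Aggregate Fluctuations in an Evolutionary Social-Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the social-learning game Cultaptation, $N$ agents innovate, observe and exploit among $\mu$ actions whose utilities change independently. It is tempting to treat the distribution of observed utilities as constant, since independent changes ought to average out. We show that self-interested copying undoes most of this averaging.

We allow all history-dependent strategies that ignore the names of actions. Observation reports an action's current utility, and deviations are made by a rare mutant that is not itself observed. Let $M=\min(N,\mu)$ be large, with the other parameters fixed.

1. In every symmetric equilibrium, the distribution of observed utilities has variance at least a constant times $1/\ln M$. Independent learners would give order $1/M$. We prove this for two utility values whenever a solitary agent gains by learning more than once. We also prove it for any finite set of values, provided that change is slow enough and that the mean utility, multiplied by the survival probability, exceeds the lowest utility.
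2. Under the same conditions, the bound holds for the sum of the variance and the regret of any strategy. For this sum, the order $1/\ln M$ is attained on an open set of games with utilities 0 and 1.

**Keywords:** Evolutionary Games, Social Learning, Cultaptation, Aggregate Fluctuations

## 1 Introduction

An agent that copies others benefits from their having discarded poor behaviors. Rendell et al. [15] identified this filtering as the reason why the winners of the Cultaptation tournament almost never innovated. Filtering also makes the population less diverse [16]. If many agents come to share one behavior, a change in its utility affects them all at once.

Carr, Raboin, Parker and Nau [4] gave Cultaptation a formal model and computed strategies that are near-best responses to themselves. Their implementation takes $\pi_{\rm Obs}$, the distribution of observed utilities, to be constant. They study structural shocks by imposing them from outside, and they hypothesize that good strategies innovate in response to such shocks.

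This paper asks how nearly constant $\pi_{\rm Obs}$ can be at an equilibrium when no shocks are imposed. Write $\Delta$ for its variance over time and $M=\min(N,\mu)$. Under the conventions of Sections 2 and 5, the results are as follows.

**1. The innovation needed for stability (Section 7).** Consider a population that keeps actions of maximal utility, exploits at a positive rate, and learns more than once per lifetime by a fixed margin. Then $\Delta$ plus its innovation rate is at least $\delta/\ln M$.

*Generalizability:* This holds for every finite utility distribution and all probabilities of change and death. The agents need not be rational.

**2. Equilibria fluctuate (Section 8).** Every symmetric equilibrium has $\Delta\ge\delta/\ln M$, and its innovation rate is at most $C\Delta$. More generally, $\Delta$ plus the regret of any strategy is at least $\delta/\ln M$.

*Generalizability:* For two utility values, we need only that innovating once is not optimal for a solitary agent. The bound on $\Delta$ plus regret is false otherwise. For more values, we need slow change and $(1-d)\bar v>v_{\min}$, where $d$ is the probability of death and $\bar v$ is the mean utility.

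**3. The logarithm is the right order (Section 9).** On an open set of games with utilities 0 and 1, an explicit strategy has both $\Delta$ and regret at most $C/\ln M$.

*Generalizability:* This establishes sharpness for approximate equilibria. Exact equilibria may fluctuate more.

**4. Implications.** In the games covered by the second result, no equilibrium obeys a law of large numbers at any polynomial rate. Keeping the variance below $\Delta_0$ requires both the population and the set of actions to be exponentially large in $1/\Delta_0$. Aggregate fluctuations arise from the agents' own behavior, and equilibrium innovation is at most proportional to them.

## 2 Cultaptation Social-Learning Game

There are $N$ agents and $\mu$ actions. Utilities lie in a finite set $V\subset[0,\infty)$ with $|V|\ge2$. The distribution $\pi$ has full support on $V$ and mean $\bar v$. Fix $c,d\in(0,1)$. A round has three stages.

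**Death.** Each agent dies independently with probability $d$ and is replaced by a newborn that knows nothing.

**Moves.** Each agent makes one move.

- *Exploitation* of a known action pays and reveals its current utility.
- *Innovation* (Inv) reveals a uniformly random unknown action and its current utility.
- *Observation* (Obs) draws one of the previous round's exploitations uniformly at random, and reveals that action and its current utility. If there were no exploitations, it returns $\emptyset$.

Inv and Obs are the *learning* moves. They pay nothing.

**Change.** The utility of each action is independently redrawn from $\pi$ with probability $c$.

As in the transition probabilities of [4], observed and innovated utilities are equally recent. In the tournament, an observed utility was one round old. For simplicity, we leave an observer's own last exploitation in the pool, and Inv wastes the round if every action is already known.

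A *strategy* maps an agent's history to a distribution over moves. Actions in a history are numbered in order of first appearance. Thus an agent recognizes actions it has met before, but their names carry no information.

## 3 Motivating Discussion

This section is informal, and the proofs do not depend on it.

### 3.1 Copying and Structural Shocks

Suppose that actions are good or bad, and that agents keep a good action until it fails and then copy someone else. Start with $N$ different good actions. In each round a fixed fraction of them fail, and the survivors inherit their users. After order $\ln N$ rounds only a few remain, and the next failure is a structural shock.

To prevent this, innovation must renew the population's actions within that time, which takes a rate of order $1/\ln N$. But while the population is diverse, observing is better than innovating. Nobody has a reason to supply the innovation.

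### 3.2 Why Second-Order Estimates Are Needed

A general strategy can return to old actions, react to repeated observations, and infer the state of the population. We handle all strategies at once by following an entropy of the actions' popularities.

This entropy can be as large as $\ln M$, while selection lowers it by only a constant per round. We must therefore control the flow between rare and popular actions to within $o(1/\ln M)$. Direct estimates give errors of order $\sqrt\Delta$, which is too large. Sections 6 and 7 show that these first-order errors cancel.

## 4 Related Work

### 4.1 Social Learning

Rogers [17] and Enquist et al. [6] studied equilibria among a few prescribed learning rules. Rendell et al. [15, 16] and Carr et al. [4] studied much richer strategies by simulation and computation.

The closest work is that of Mori, Nakayama and Hisakado [13]. Their agents hold at most one good action and copy with a fixed probability. A mean-field calculation gives a power law for popularity. It also predicts that the population size needed for a steady state has a logarithm inversely proportional to the odds of individual learning. This anticipates the scale in our Theorem 1, which is a rigorous bound for history-dependent strategies. The same authors found the Nash equilibrium within a one-parameter family of rules [14].

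Maslov and Sneppen [12] described the collapse-driven loss of diversity in Section 3.1, including its logarithmic time scale, in a model without strategic choice. Bikhchandani et al. [2] and Lévy et al. [11] obtain fads and consensus among Bayesian agents who learn about one common state. Cultaptation has many independent states, so the question here is whether aggregate fluctuations arise at all.

### 4.2 Related Mathematical Techniques

Gabaix [8] showed that independent shocks average out very slowly when sizes follow Zipf's law. Bouchaud and Mézard [3] showed how multiplicative growth concentrates mass. Our entropy argument is related to the degeneracy criterion for multiplicative cascades [10], and it weights individuals by Fisher's reproductive value [7]. Lemma 10 is a relative of the optimality of myopic play for identical two-state channels [1]. It needs its own proof, because our agents can acquire new actions.

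## 5 Formal Model

Throughout, $\Lambda=\ln M$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless stated otherwise, they depend only on $\pi,c,d$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|$ for the Euclidean norm of a vector indexed by actions.

### 5.1 The Population

Let all $N$ *residents* use a strategy $s$. If they all die in two consecutive rounds, their past is forgotten, as in the reset events of [4]. Hence the process has a unique stationary version, which we always use.

Let $\mathcal F_r$ describe everything through the change stage of round $r$. It includes the *coming utilities*, which are those in force in round $r+1$.

Let $n_r$ be the fraction of residents that exploit in round $r$. Let $x_r(a)$ be the share of those exploitations that use action $a$, with $x_r=0$ if there are none. The law of an observed utility in round $r+1$ is
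$$\nu_r(v)=\sum_a x_r(a)\,\mathbf 1\{a\text{ has coming utility }v\},\qquad \nu_r(\emptyset)=\mathbf 1\{n_r=0\}.$$
This is our $\pi_{\rm Obs}$. Put $\bar V=V\cup\{\emptyset\}$ and
$$\nu=\mathbb E\nu_r,\qquad \Delta=\sum_{v\in\bar V}\operatorname{Var}\nu_r(v),\qquad \theta=\Delta+M^{-1/2}.$$

An agent *abandons* if it has just seen an action with utility $v_{\max}$ and does not exploit that action in the next round. Let $n$, $i$ and $\ell$ be the expected fractions of residents that exploit, innovate and abandon in a round. Newborns cannot exploit, so $n\le1-d$, with equality exactly when each agent learns only once.

### 5.2 Evaluating Strategies

A *mutant* lives among the same actions and observes the residents, but is not observed. It faces the actual random process $(x_r)$ and may draw any inference from its history.

An agent has age $t\ge1$ with probability $g_t=d(1-d)^{t-1}$. Let $U_t$ be its payoff at age $t$, given that it lives that long. The expected per-round utility of [4] is
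$$\mathrm{EPRU}=\sum_{t\ge1}w_t\,\mathbb EU_t,\qquad w_t=\sum_{j\ge t}g_j/j .$$
With $W_t=\sum_{j\ge t}w_j$, we have
$$\frac{t}{t+1}(1-d)\le\frac{w_{t+1}}{w_t}\le1-d,\qquad \frac{g_t}{t}\le w_t\le W_t\le\frac{w_t}{d}.\tag{1}$$

**Definition.** Let $W_k\varepsilon_k$ be the largest gain in EPRU that a mutant using $s$ can obtain by changing its play from age $k$ on. The *regret* of $s$ is $\varepsilon=\sum_kg_k\varepsilon_k$. We call $s$ a (symmetric) *equilibrium* if $\varepsilon=0$.

Thus $\varepsilon$ is the gain available to a randomly chosen living agent, per unit of its remaining weight. It vanishes exactly when $s$ is a best response to itself. If $s$ is an $\epsilon$-best response to itself, then
$$\varepsilon\le\sum_k\min(v_{\max}g_k,\,k\epsilon)=O(\epsilon\ln^2(1/\epsilon)).\tag{2}$$

**Proposition 1.** *An equilibrium exists for all $N$ and $\mu$.*

*Proof.* Represent a strategy by the products of its move probabilities along finite histories. These representations form a compact convex subset of a countable product of intervals. A mutant's EPRU is affine in its own representation. It is jointly continuous in its own and the residents' representations, because lifetimes and the time since the last reset have geometric tails, uniformly over strategies. The best-response correspondence therefore has a closed graph and nonempty convex values. By Glicksberg's theorem [9], it has a fixed point. □

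### 5.3 The Idealized Game

The *idealized game* for a distribution $\nu$ on $\bar V$ has one agent and an unlimited supply of actions. Inv returns a new action with utility drawn from $\pi$. Obs returns a new action with utility $v$ with probability $\nu(v)$, and nothing with probability $\nu(\emptyset)$. Utilities then change independently as before.

Stars denote quantities computed in this game, such as $n^*,i^*,\ell^*,\varepsilon^*$. The case $\nu=\pi$ is the *solitary game*. As in [4], I1 is the strategy that innovates once and exploits the result for life.

## 6 Analysis of the Idealization

We first show that averages in the real and idealized games differ by order $\theta$, although the real game fluctuates by order $\sqrt\theta$.

Consider a *group*, consisting either of the residents or of $N$ mutants with a common strategy. An agent's *state* $z$ is its history together with the coming utilities of the actions it knows. Let $t(z)$ be its age, and let $z_\alpha$ be the state of agent $\alpha$ at the end of round $r$. Define
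$$m_rf=\frac1N\sum_\alpha f(z_\alpha),\qquad A_r=\frac1N\sum_\alpha t(z_\alpha)^4,\qquad h_r(a)=\frac1N\sum_{\alpha\text{ knows }a}t(z_\alpha)^2,$$
and let $\|f\|_*=\sup_z|f(z)|/t(z)^2$. Ages are independent and geometric, so $\|A_r-\mathbb EA_r\|_2\le CN^{-1/2}$. For any random variable $\xi$ bounded by a constant, it follows that
$$\|\xi A_r\|_p\le C\|\xi\|_p+CN^{-1/2}\qquad(p=1,2).\tag{3}$$

**Lemma 1.** *$\mathbb E|x_r|^2\le C\Delta$ and $\mathbb E|h_r|^2\le C\theta$.*

*Proof.* Condition on everything before the change stage of round $r$. Then $\nu_r(v)$ is a sum of independent terms, and the term of action $a$ has variance at least $x_r(a)^2c\pi(v)(1-\pi(v))$. This gives the first bound.

Write $h_r=\sum_{j\ge0}h^{(j)}$, where $h^{(j)}$ counts actions first learned in round $r-j$. Condition on $\mathcal F_{r-j-1}$ and on the deaths of round $r-j$. An agent of age $t$ in that round learns $a$ with probability at most $x_{r-j-1}(a)+t/\mu$, since $1/(\mu-k)\le(k+1)/\mu$ for $k<\mu$. It survives to round $r$ with probability $(1-d)^j$, and its age is then at most $(1+j)t$.

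The agents' contributions are conditionally independent. Hence the conditional mean of $|h^{(j)}|^2$ is at most
$$(1+j)^4(1-d)^j\Big[A_{r-j}^2\big(|x_{r-j-1}|+\mu^{-1/2}\big)^2+A_{r-j}/N\Big].$$
By (3), the bracket has expectation at most $C\theta$. Sum over $j$ by Minkowski's inequality. □

Let $P$ be the transition operator on states in the idealized game for $\nu=\mathbb E\nu_r$, with a dead agent replaced by a newborn. Write $P=P^\circ+\sum_{v\in\bar V}\nu(v)P_v$, where $P_v$ covers the case that the agent observes and the outcome is $v$. Let $m^*$ be the stationary law of $P$.

**Lemma 2.** *If $\|f\|_*\le1$, then*
$$m_{r+1}f=m_rPf+\sum_{v\in\bar V}(\nu_r-\nu)(v)\,m_rP_vf+\zeta,$$
*where $\|\zeta\|_2\le C\sqrt\theta$ and $\|\mathbb E[\zeta\mid\mathcal F_r]\|_1\le C\theta$.*

*Proof.* Given $\mathcal F_r$, couple an agent's next round with an idealized round in which Obs has law $\nu_r$. The two agree unless the agent observes an action it knows, or its innovation differs from a draw from $\pi$. If $\pi_r$ is the empirical law of the $\mu$ coming utilities, this has probability at most
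$$\sum_{a\text{ known}}x_r(a)+t(z)/\mu+\sum_v|\pi_r(v)-\pi(v)|.$$
Therefore
$$|\mathbb E[\zeta\mid\mathcal F_r]|\le C|h_r||x_r|+CA_r\Big(\mu^{-1}+\sum_v|\pi_r(v)-\pi(v)|\Big).$$
We have $|x_r|\le1$ and $\|\pi_r(v)-\pi(v)\|_2\le\mu^{-1/2}$. By Lemma 1 and (3), the right side has $L^1$ norm at most $C\theta$ and $L^2$ norm at most $C\sqrt\theta$.

It remains to bound the conditional variance. Deaths and moves are independent across agents, so they contribute at most $CA_r/N$. The subsequent redraws are independent across actions, and altering the utility of $a$ changes $m_{r+1}f$ by at most $2h_{r+1}(a)$. By the Efron–Stein inequality, they contribute at most $C\,\mathbb E|h_{r+1}|^2$ on average. □

**Lemma 3.** *If $\|f\|_*\le1$, then $\|m_rf-m^*f\|_2\le C\sqrt\theta$ and $|\mathbb Em_rf-m^*f|\le C\theta$.*

*Proof.* Subtract a constant so that $m^*f=0$. Coupling two idealized agents at their first common death gives $\|P^jf\|_*\le C(1+j)^2(1-d)^j$. Iterating Lemma 2 yields
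$$m_rf=\sum_{j\ge0}\Big[\sum_v(\nu_{r-j-1}-\nu)(v)\,m_{r-j-1}P_vP^jf+\zeta_j\Big],$$
where $\zeta_j$ is the error term for $P^jf$. By (3), the $j$th term has $L^2$ norm at most $C\sqrt\theta\,\|P^jf\|_*$. This proves the first bound.

Since $\nu=\mathbb E\nu_r$, the expectation of each product in the sum is a covariance. The first bound and Cauchy–Schwarz show that it is at most $C\theta\|P^jf\|_*$ in absolute value. The same holds for $\mathbb E\zeta_j$. □

**Corollary 1.** *The quantities $n,i,\ell,\varepsilon$ differ from $n^*,i^*,\ell^*,\varepsilon^*$ by at most $C\theta$. Moreover, for $v\in V$,*
$$m^*\{\text{the last move exploited an action with coming utility }v\}=n^*\nu(v)+O(\theta).\tag{4}$$

*Proof.* The three rates are means of indicator functions. For (4), the corresponding empirical fraction is $n_r\nu_r(v)$, and the two factors have covariance $O(\theta)$.

For the regret, let $f_k(z)=0$ if $t(z)<k$. Otherwise let it be the latest payoff multiplied by $g_kw_{t(z)}/(g_{t(z)}W_k)$. By (1), $\|f_k\|_*\le v_{\max}/k^2$. For a group of mutants,
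$$\mathbb Em_rf_k=g_kW_k^{-1}\sum_{t\ge k}w_t\mathbb EU_t.$$
Lemma 3 is uniform over their strategy, so $g_k|\varepsilon_k-\varepsilon_k^*|\le C\theta/k^2$. Sum over $k$. □

## 7 The Innovation Needed for Stability

Fix $\pi,c,d$ and $\eta>0$. We will show that no sequence of games and strategies satisfies
$$M\to\infty,\qquad\Lambda(\Delta+i)\to0,\qquad\ell\to0,\qquad\eta\le n\le1-d-\eta.\tag{5}$$
Suppose that one does. Put $\theta'=\theta+i$, so that $\theta'=o(1/\Lambda)$. In this section, constants may depend on the sequence but not on the position in it. We pass to subsequences and discard initial terms freely. Since $\nu(\emptyset)\le1-n$, we have $\nu(v)\ge\eta c\pi(v)$ for all $v\in V$.

### 7.1 Copies and Reproductive Value

A *copy* is a resident together with one of its known actions. Its *type* is $(z,j)$, where $z$ is the resident's state and $j$ is the action's number in its history. For a bounded function $\varphi$ of types and a function $y$ of actions, let
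$$u_r(y,\varphi)=\frac1N\sum_{\text{copies}}y(\text{action})\,\varphi(\text{type}),\qquad\langle\varphi\rangle=m^*\Big(\sum_j\varphi(\cdot,j)\Big).$$
Lemma 3 gives
$$\|u_r(1,\varphi)-\langle\varphi\rangle\|_2\le C\sqrt\theta\,\|\varphi\|_\infty.\tag{6}$$

We use the following objects from the idealized game.

- $e_v$ indicates that the copy was just exploited and has coming utility $v$.
- $S\varphi$ is the expected value of $\varphi$ at the same copy one round later, counting zero if the agent dies. Thus $\|S\varphi\|_\infty\le(1-d)\|\varphi\|_\infty$. As with $P$, write $S=S^\circ+\sum_{v\in\bar V}\nu(v)S_v$.
- $B_v\varphi(z)$ is the probability that the agent or its replacement next observes, multiplied by the expected value of $\varphi$ at the new copy if the outcome is $v$.

Set
$$b_v(\varphi)=m^*(B_v\varphi)/n^*,\qquad L\varphi=S\varphi+\sum_{v\in V}b_v(\varphi)e_v.$$
The operator $L$ accounts for both the survival of a copy and the copies made from it.

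**Lemma 4.** *Let $\|\varphi\|_\infty\le1$. There are $2|V|+1$ functions $\varphi_j$ with $\|\varphi_j\|_\infty\le1$, and $\mathcal F_r$-measurable variables $\xi_j$ with $|\xi_j|\le C$ and $\|\xi_j\|_2\le C\sqrt\theta$, such that every $\mathcal F_r$-measurable $y$ with values in $[-1,1]$ satisfies*
$$u_{r+1}(y,\varphi)=u_r(y,L\varphi)+\sum_j\xi_j\,u_r(y,\varphi_j)+\zeta,$$
*where $\|\zeta\|_2\le C\sqrt{\theta'}$ and $\|\mathbb E[\zeta\mid\mathcal F_r]\|_1\le C\theta'$.*

*Proof.* An agent contributes at most $t(z)/N$ to $u_{r+1}(y,\varphi)$, so the coupling and variance bounds of Lemma 2 apply. Copies created by innovation contribute at most the fraction of innovators, which has mean $i$ and $L^2$ norm at most $\sqrt i$. Up to an admissible $\zeta$, we are left with
$$u_r(y,S\varphi)+\sum_{v\in\bar V}(\nu_r-\nu)(v)\,u_r(y,S_v\varphi)+\sum_{v\in V}\frac{u_r(y,e_v)}{n_r}\,m_rB_v\varphi,$$
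where $0/0=0$.

Let $\xi'_v=(m_rB_v\varphi-n_rb_v(\varphi))/n^*$. This is bounded, and $\|\xi'_v\|_2\le C\sqrt\theta$ by Lemma 3. The $v$th term of the last sum equals
$$b_v(\varphi)u_r(y,e_v)+\xi'_vu_r(y,e_v)+\xi'_v(n^*-n_r)\frac{u_r(y,e_v)}{n_r}.$$
Since $|u_r(y,e_v)|\le n_r$, the final product is bounded and has $L^1$ norm at most $C\theta$. We absorb it into $\zeta$. □

The function $\psi$ in the next lemma is the reproductive value of a copy.

**Lemma 5.** *There are a function $\psi\ge0$ with $\langle\psi\rangle=1$ and a constant $T$ with the following properties.*

*(a) $\sum_j\psi(z,j)\le C$, $\ \psi\ge\kappa e_{v_{\max}}$, and $\|L\psi-\psi\|_\infty\le C\theta'$.*

*(b) If $\langle\varphi\rangle=0$ and $\|\varphi\|_\infty\le1$, then $L^T\varphi=\varphi'+O(\theta')\psi$, where $\langle\varphi'\rangle=0$ and $\|\varphi'\|_\infty\le1/2$.*

*Proof.* Stationarity of $m^*$ gives
$$\langle\varphi\rangle=\langle S\varphi\rangle+n^*\sum_{v\in V}\nu(v)b_v(\varphi)+O(\theta')\|\varphi\|_\infty.\tag{7}$$
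Together with (4), this shows that $\langle L\varphi\rangle=\langle\varphi\rangle+O(\theta')\|\varphi\|_\infty$.

Define matrices on $V$ by $K_j(v,v')=b_v(S^{j-1}e_{v'})$ and $K=\sum_{j\ge1}K_j$. The entries of $K_j$ are at most $C(1-d)^j$. Apply (7) to $\sum_{j\ge0}S^je_{v'}$ and use (4). The result is $\nu K=\nu+O(\theta')$ on $V$.

Let $\lambda\ge0$ be a right Perron vector of $K$, with eigenvalue $\rho$. Since $\nu$ is bounded below on $V$, we get $\rho=1+O(\theta')$. Put
$$e_\lambda=\sum_v\lambda(v)e_v,\qquad\psi=\sum_{j\ge0}S^je_\lambda.$$
Then $b_v(\psi)=\rho\lambda(v)$, so $L\psi=\psi+(\rho-1)e_\lambda$.

An agent exploits at most one action per round, so $\sum_j\psi(z,j)\le\max\lambda/d$. Also $\langle\psi\rangle\ge\langle e_\lambda\rangle\ge\kappa\max\lambda$. We can therefore normalize to $\langle\psi\rangle=1$ with $\kappa\le\max\lambda\le C$.

Pass to a subsequence on which $\nu$, $\lambda$ and every $K_j$ converge. In the limit, $\nu K=\nu$ and $K\lambda=\lambda$. Let $q=1-c+c\pi(v_{\max})$. Following an agent that observes $v_{\max}$ and does not abandon gives, for $j\ge2$,
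$$n^*\nu(v_{\max})K_j(v_{\max},v')\ge(1-n^*-i^*)\,\nu(v_{\max})(1-d)^{j-1}q^{j-2}c\pi(v')-j\ell^*.$$
By (5), the limit of $K_j(v_{\max},v')$ is positive for all $j\ge2$ and all $v'$. In particular, the limit of $\lambda(v_{\max})$ is positive. This proves (a).

For (b), let $\Gamma_0$ be the identity, let $\Gamma_j=\sum_{k=1}^jK_k\Gamma_{j-k}$ for $j>0$, and let $\Gamma_j=0$ for $j<0$. Expanding $L^T$ gives
$$L^T\varphi=S^T\varphi+\sum_{j,k\ge0}\sum_{v,v'}(S^je_v)\,\Gamma_{T-1-j-k}(v,v')\,b_{v'}(S^k\varphi).\tag{8}$$

We use the Markov renewal theorem [5] in the following form. Suppose that a finite chain has positive integer step lengths of finite mean, a single recurrent class, and return times of greatest common divisor one. Then, from any start, the probability of entering $v$ at time $j$ tends to the stationary probability of $v$ divided by the stationary mean step length.

Apply this to the limiting chain that steps from $v'$ to $v$ in time $j$ with probability $\nu(v)K_j(v,v')/\nu(v')$. It can step from every state to $v_{\max}$ in every time $j\ge2$, and its stationary law is proportional to $\nu\lambda$. Hence the limiting matrices satisfy $\Gamma_j(v,v')\to\kappa_0\lambda(v)\nu(v')$ for a constant $\kappa_0$.

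Substituting $\kappa_0\lambda(v)\nu(v')$ for every $\Gamma$ in (8) turns the sum into a multiple of $\psi$. The $(j,k)$ term carries a factor $C(1-d)^{j+k}$. Given $\omega>0$, dominated convergence therefore lets us fix $T$ so that, far enough along the sequence, $L^T\varphi$ is within $\omega$ of a multiple of $\psi$ for all $\|\varphi\|_\infty\le1$.

If $\langle\varphi\rangle=0$, then $\langle L^T\varphi\rangle=O(\theta')$. Since $\langle1\rangle\le1/d$, the coefficient of that multiple has size at most $\omega/d+o(1)$. Take $\omega$ small and set $\varphi'=L^T\varphi-\langle L^T\varphi\rangle\psi$. □

### 7.2 The Entropy of Popularity

Let $k_r(a)$ be the fraction of residents that know $a$. Let $R_r(a)$ be $1/N$ times the sum of $\psi$ over the copies of $a$. Then $R_r(a)\le Ck_r(a)$ and $\sum_aR_r(a)\le C$. Fix $\gamma\in(0,1)$ and define
$$\tilde R_r(a)=R_r(a)+\gamma k_r(a)+M^{-2},\qquad y_r(a)=-\frac{\ln\tilde R_r(a)}{2\Lambda}\in[-1,1].$$
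Thus $y_r$ measures rarity, and $Y_r=u_r(y_r,\psi)$ is a normalized entropy. Let
$$D_r=\sum_ak_{r+1}(a)\,|y_{r+1}(a)-y_r(a)|.$$

**Lemma 6.** *$\|D_r\|_2\le C_\gamma\Lambda^{-1/2}$. Moreover, if $\|\varphi\|_\infty\le1$, then*
$$\|u_r(y_r,\varphi)-\langle\varphi\rangle Y_r\|_2\le C_\gamma\Lambda^{-1/2}.$$

*Proof.* With $k'=k+M^{-2}$, we have $2\Lambda|y_{r+1}-y_r|\le C_\gamma+|\ln(k'_{r+1}/k'_r)|$. Also $\sum_ak_r(a)\le A_r$. Divide the actions into three classes.

- If $k_{r+1}(a)\le k_r(a)$, then $k_{r+1}|\ln(k'_{r+1}/k'_r)|\le k_r$.
- Actions for which at least half of those who know them have just innovated them contribute, in total, at most four times the fraction of innovators to $D_r$.
- Every other action has $1/N\le k_r<k_{r+1}\le2(k_r+J)$, where $J(a)$ is the fraction of residents that observe $a$ in round $r+1$. Hence $k_{r+1}\ln(k'_{r+1}/k'_r)\le k_{r+1}^2/k_r\le8(k_r+J^2/k_r)$.

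On the event $n_r\ge\eta/2$, we have $x_r(a)\le2k_r(a)/\eta$. Consequently,
$$\mathbb E[J(a)^2\mid\mathcal F_r]\le x_r(a)^2+x_r(a)/N\le Ck_r(a)^2.$$
The complementary event has probability at most $C\theta$, by Lemma 3. Since $D_r\le2A_{r+1}$ always holds, (3) gives $\mathbb ED_r\le C_\gamma/\Lambda+C\theta'\le C_\gamma/\Lambda$. It follows that
$$\mathbb ED_r^2\le2\,\mathbb E[D_rA_{r+1}]\le C\,\mathbb ED_r+CN^{-1/2}\le C_\gamma/\Lambda.$$

Combining this with Lemma 4 and (3), we get
$$\|u_{r+1}(y_{r+1},\varphi)-u_r(y_r,L\varphi)\|_2\le C_\gamma\Lambda^{-1/2}\|\varphi\|_\infty.$$
Let $I$ be the supremum of $\|u_r(y_r,\varphi)\|_2$ over all $\varphi$ with $\langle\varphi\rangle=0$ and $\|\varphi\|_\infty\le1$. It is finite and independent of $r$. Iterating the last display $T$ times and using Lemma 5(b) gives $I\le I/2+C_\gamma\Lambda^{-1/2}$. For general $\varphi$, apply this bound to $\varphi-\langle\varphi\rangle\psi$. □

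**Lemma 7.** *$\mathbb E\sum_a|R_{r+1}(a)-R_r(a)|\to0$.*

*Proof.* Write
$$Y=Y_r,\quad Y'=u_{r+1}(y_r,\psi),\quad R=u_r(1,\psi),\quad R'=u_{r+1}(1,\psi).$$
All four are bounded. We compare $Y(2-R)$ with $Y'(2-R')$. The factor $2-R$ corrects for fluctuations in total reproductive value. We have
$$Y'(2-R')-Y(2-R)=\big[(Y'-Y)-Y(R'-R)\big]-(Y'-Y)(R'-1).$$
By Lemmas 4 and 5(a) and by (6), both factors of the last product have $L^2$ norm at most $C\sqrt{\theta'}$. Its expectation is therefore $O(\theta')$.

Apply Lemma 4 to $\psi$ twice, with $y=y_r$ and with $y=1$. The same $\xi_j$ and $\varphi_j$ occur both times, and $Y$ is $\mathcal F_r$-measurable. Hence the bracket has expectation
$$\sum_j\mathbb E\Big[\xi_j\big(u_r(y_r,\varphi_j)-Y\,u_r(1,\varphi_j)\big)\Big]+O(\theta').$$
By Lemma 6, (6) and Cauchy–Schwarz, this has size at most $C_\gamma\sqrt{\theta/\Lambda}+C\theta'=o(1/\Lambda)$.

Stationarity gives $\mathbb E[Y_{r+1}(2-R')]=\mathbb E[Y(2-R)]$. Thus $\mathbb E[(Y'-Y_{r+1})(2-R')]=o(1/\Lambda)$. Since $|Y'-Y_{r+1}|\le CD_r$, Lemma 6 and (6) let us replace $2-R'$ by $1$. Multiplying by $2\Lambda$, we obtain
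$$\mathbb E\sum_aR_{r+1}(a)\ln\frac{\tilde R_{r+1}(a)}{\tilde R_r(a)}\to0.\tag{9}$$

Restrict all sums to the actions known in round $r$ or round $r+1$. There are at most $M(A_r+A_{r+1})$ of these, so $\mathbb E\sum(\tilde R_r-R_r)\le\gamma/d+o(1)$. Now use $\tilde R_{r+1}\ge R_{r+1}$, the equality $\mathbb ER'=\mathbb ER$, and the inequality
$$x\ln(x/x')\ge(\sqrt x-\sqrt{x'})^2+x-x'.$$
From (9) we get
$$\mathbb E\sum_a\Big(\sqrt{R_{r+1}(a)}-\sqrt{\tilde R_r(a)}\Big)^2\le\gamma/d+o(1).$$
Cauchy–Schwarz then gives $\mathbb E\sum|R_{r+1}-R_r|\le C\sqrt\gamma+o(1)$, with $C$ independent of $\gamma$. The left side does not depend on $\gamma$, so it tends to zero. □

### 7.3 Selection Changes Popularity

Lemma 7 says that the reproductive values of actions hardly move. We now show that an action which stays at $v_{\max}$ must nevertheless spread.

**Theorem 1.** *For all $\pi,c,d$ and $\eta>0$, there are $\delta>0$ and $M_0$ with the following property. If $M\ge M_0$, every strategy with $\eta\le n\le1-d-\eta$ and $\ell\le\delta$ satisfies*
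$$\Delta+i\ge\delta/\ln M.$$

*Proof.* Otherwise there is a sequence satisfying (5). For $r\ge0$, let $\chi_r(a)$ indicate that $a$ has utility $v_{\max}$ in each of the rounds $1,\dots,r+1$. Recall that $q=1-c+c\pi(v_{\max})$, and put
$$\beta_r=q^{-r}\,\mathbb E\Big[n_r\sum_ax_r(a)\chi_r(a)\Big].$$
For each fixed $r$, Lemmas 5(a) and 7 give
$$q^r\beta_r\le C\,\mathbb E\sum_a\chi_r(a)R_r(a)=C\,\mathbb E\sum_a\chi_r(a)R_0(a)+o(1)\le Cq^r+o(1),$$
with $C$ independent of $r$. Pass to a subsequence on which $n$ and every $\beta_r$ converge. The limits of the $\beta_r$ are uniformly bounded, and the limit of $\beta_0$ is positive.

For $0\le j\le r-2$, count the agents that observe in round $j+1$, draw an action with $\chi_r(a)=1$, and survive to round $r$. Their expected fraction is
$$(1-d)^{r-j-1}q^{r-j}\,\mathbb E\Big[(m_jB_{v_{\max}}1)\sum_ax_j(a)\chi_j(a)\Big]=(1-d)^{r-j-1}q^r\,\frac{1-n}{n}\,\beta_j+o(1),$$
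by Lemma 3 and $i\to0$. Unless such an agent abandons, it is counted for only one $j$ and exploits the action in round $r$. Since $\ell\to0$, the limits satisfy
$$\beta_r\ge\frac{1-n}{n}\sum_{j=0}^{r-2}(1-d)^{r-j-1}\beta_j.$$
Multiply by $\tau^r$, where $0<\tau<1$, and sum over $r$. The series $\sum\beta_r\tau^r$ is finite and positive, so
$$1\ge\frac{1-n}{n}\cdot\frac{(1-d)\tau^2}{1-(1-d)\tau}.$$
Letting $\tau\to1$ gives $n\ge1-d$, contrary to (5). □

## 8 Fluctuations at Equilibrium

We consider two classes of games.

**(A)** $|V|=2$, and I1 is not optimal in the solitary game.

**(B)** $(1-d)\bar v>v_{\min}$ and $c\le c_0(\pi,d)$, where $c_0>0$ is chosen in Appendix A.

A *steady state* consists of a distribution $\nu$ on $V$ and an optimal strategy in the idealized game for $\nu$, such that (4) holds with no error. Appendix A proves the next two statements.

**Proposition 2.** *Under (A) or (B), every steady state has $\ell^*=0$ and $0<n^*<1-d$. Moreover,*
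$$\sum_{v'\ge v}\nu(v')>\sum_{v'\ge v}\pi(v')\quad\text{for all }v\in V\setminus\{v_{\min}\}.\tag{10}$$

**Lemma 8.** *Suppose that a distribution $\nu^\infty$ on $V$ satisfies (10). There is $\kappa>0$ such that $\varepsilon^*\ge\kappa i^*$ for every strategy and every distribution $\nu$ on $\bar V$ sufficiently close to $\nu^\infty$.*

These give the main result.

**Theorem 2.** *Assume (A) or (B). There are positive constants $\delta,C,M_0$, depending only on $\pi,c,d$, such that for $M\ge M_0$ every strategy satisfies*
$$\Delta+\varepsilon\ge\frac{\delta}{\ln M}\qquad\text{and}\qquad i\le C(\Delta+\varepsilon).$$
*In particular, every symmetric equilibrium has $\Delta\ge\delta/\ln M$ and $i\le C\Delta$.*

*Proof.* Consider any sequence of games and strategies with $\theta+\varepsilon\to0$. Pass to a subsequence on which $\nu$ converges and the move probabilities at each history converge.

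Rates and EPRU in the idealized game are continuous under this convergence. By Corollary 1, the limiting strategy is optimal for the limiting distribution, and (4) holds exactly in the limit. The limiting strategy earns at least as much as I1, so its exploitation rate is positive. Since $\nu(\emptyset)\le1-n$ and $\nu(\emptyset)(1-\nu(\emptyset))\le\Delta$, we have $\nu(\emptyset)\to0$. The limit is therefore a steady state.

By Proposition 2, Lemma 8 and Corollary 1, along the subsequence
$$\ell\to0,\qquad\lim n\in(0,1-d),\qquad i=O(\theta+\varepsilon).\tag{11}$$

If the first inequality failed, there would be a sequence with $M\to\infty$ and $\Lambda(\theta+\varepsilon)\to0$. By (11), a subsequence would contradict Theorem 1.

Next, $i/(\theta+\varepsilon)$ is bounded over all $N$, $\mu$ and strategies. Otherwise it would tend to infinity along a sequence, which forces $\theta+\varepsilon\to0$ and contradicts (11). The first inequality lets us drop the term $M^{-1/2}$ from $\theta$. □

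By (2), the lower bound on $\Delta$ also holds, with $\delta/2$ in place of $\delta$, for every strategy that is a $(\ln M)^{-2}$-best response to itself once $M$ is large.

For two utility values, the next proposition shows that (A) is exactly the condition for the first inequality of Theorem 2.

**Proposition 3.** *If I1 is optimal in the solitary game, then it has $\Delta\le C/M$ and $\varepsilon\le CM^{-1/2}$.*

*Proof.* Under I1, the exploiters hold independent uniform actions, chosen independently of the utilities. Thus $\nu(\emptyset)=d^N$, $\nu=(1-d^N)\pi$ on $V$, and $\Delta\le C(\mathbb E|x_r|^2+d^N)\le C/M$. Coupling with the solitary game gives $\varepsilon^*\le Cd^N$. Apply Corollary 1. □

## 9 A Strategy That Attains the Bound

Let $s_\iota$ be the following strategy. If the last percept showed an action with utility 1, exploit that action. Otherwise, innovate with probability $\iota$ and observe with probability $1-\iota$.

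**Theorem 3.** *Let $V=\{0,1\}$ and $p=\pi(1)$. Suppose that*
$$d>\tfrac12,\qquad(1-c)(2-d)>1,\qquad p<\tfrac14(1-c)^3(1-d).$$
*Then (A) holds, and for large $M$ the strategy $s_\iota$ with $\iota=1/\ln M$ has $\Delta+\varepsilon\le C/\ln M$. Consequently,*
$$\inf_s(\Delta+\varepsilon)=\Theta(1/\ln M).$$

For example, the conditions hold when $c=0.1$, $d=0.6$ and $p=0.05$.

*Proof.* An I1 agent of age $t$ that has just seen utility 0 can innovate again and keep the new action. This gains
$$p\Big[\sum_{j\ge0}w_{t+j}(1-c)^{j+1}-w_t\Big].$$
By (1), the gain is positive for large $t$ when $(1-c)(2-d)>1$. So (A) holds.

Put $\sigma=1-d$ and $q_j=p+(1-c)^j(1-p)$. Call an action *good* when its utility is 1. Let $G_r$ be the fraction of residents whose percept in round $r$ is good, and let $G^*$ solve
$$G^*=\sigma q_1G^*+q_2(1-\sigma G^*).$$

*Step 1: the mean of $G_r$.* Let $\mathcal G$ contain everything up to and including the moves and draws of round $r$, except the utilities in force in that round. Given $\mathcal G$, both $G_r$ and $\nu_r(1)$ are nonnegative combinations of indicators that actions are good, so their covariance is nonnegative. Every exploited action was good in round $r-1$. Hence
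$$\mathbb E[\nu_r(1)\mid\mathcal G]=q_2\mathbf 1\{n_r>0\},\quad\operatorname{Var}(\nu_r(1)\mid\mathcal G)\le|x_r|^2,\quad\operatorname{Var}(G_r\mid\mathcal G)\ge\kappa n_r^2|x_r|^2.\tag{12}$$
Counting exploiters, observers and innovators gives
$$\mathbb EG_{r+1}\le\sigma q_1\mathbb EG_r+\mathbb E[(1-\sigma G_r)\nu_r(1)]+\iota\le\sigma q_1\mathbb EG_r+q_2(1-\sigma\mathbb EG_r)+\iota.$$
Thus $\mathbb EG_r\le G^*+C\iota$.

*Step 2: the descendants of recent innovations.* Call a percept *fresh* if it descends, through exploitations and observations, from an innovation made in round 1 or later. Let $Z_r(a)$ be the fraction of residents with a fresh good percept of $a$ in round $r$, and let $\bar Z_r=\sum_aZ_r(a)$. Set
$$T=\Big\lfloor\frac{\Lambda}{60\ln(1/q_2)}\Big\rfloor,\qquad H_r=\frac{(1-\iota)(1-\sigma G_r)}{G_{r-1}},\qquad\kappa_1=\frac{dp}{4}.$$
We claim that, with probability $1-O(TM^{-1/10})$, we have $G_r\ge\kappa_1\iota$ for $-1\le r\le T$, and for $0\le r<T$,
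$$|Z_{r+1}|\le\sigma|Z_r|+H_r|Z_{r-1}|+M^{-1/5},$$
$$\bar Z_{r+1}\ge\sigma\big(q_1\bar Z_r-M^{1/20}|Z_r|\big)+H_r\big(q_2\bar Z_{r-1}-M^{1/20}|Z_{r-1}|\big)+2\kappa_1\iota.$$
There are three sources of randomness to check.

- Deaths and draws are conditionally independent across agents. Each fraction, or vector of fractions, is therefore within $M^{-1/4}$ of its conditional mean, except with probability $M^{-1/2}$. Division by the fraction of exploiters enlarges these errors by at most $C\Lambda$.
- Newborn innovators contribute $dp\iota+O(M^{-1/4})$ to $G_{r+1}$, and also to $\bar Z_{r+1}$ when $r\ge0$. The conditional mean of the vector of all innovations has norm at most $CA_r\mu^{-1/2}$.
- For $j=1,2$, the sum $\sum_aZ_r(a)\mathbf 1\{a\text{ is good in round }r+j\}$ has conditional mean $q_j\bar Z_r$ and conditional variance at most $|Z_r|^2$.

Chebyshev's inequality and a union bound prove the claim.

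On this event, induction gives $|Z_r|\le q_2^{-r}M^{-1/6}\bar Z_r$ and
$$\bar Z_{r+1}\ge\sigma q_1\bar Z_r+q_2H_r\bar Z_{r-1}+\kappa_1\iota.\tag{13}$$
Indeed, the bound on $|Z_r|$ implies $M^{1/20}|Z_r|\le M^{-1/10}\bar Z_r$. Since $H_r\bar Z_{r-1}\le1$, we obtain (13). Then (13) and $q_1\ge q_2$ give the bound on $|Z_{r+1}|$.

*Step 3: the variance of $G_r$.* Let $G_r^+=\max(G_r,\kappa_1\iota)$ and $\Phi(G)=\ln(1-\sigma G)-\ln G$. Define
$$X_r=\ln(1-\iota)+\ln(1-\sigma G_r^+)-\ln G_{r-1}^+-\Phi(G^*).$$
With $\omega=\sigma q_1$, inequality (13) reads
$$\bar Z_{r+1}\ge\omega\bar Z_r+(1-\omega)e^{X_r}\bar Z_{r-1}+\kappa_1\iota.$$

Expand this as a sum over paths that start in $\{1,\dots,T\}$ and end at $T$. Give a step of length one weight $\omega$, and a step of length two weight $1-\omega$. A random walk with these step probabilities visits any given later point with probability at least $\omega$. So the total weight of the paths lies between $\omega T$ and $T$.

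After normalization, the step from $r-1$ to $r+1$ has a deterministic probability $p_r\ge\omega^2(1-\omega)(r-1)/T$, for $2\le r<T$. Hence $\sum p_r\ge\kappa T$. Jensen's inequality gives
$$0\ge\ln\bar Z_T\ge\ln(\kappa_1\iota\omega T)+\sum_rp_rX_r.$$
Since $\iota T\ge\kappa$, we have $\sum p_rX_r\le C$ on the event of Step 2. Off that event, $X_r\le C\ln\Lambda$. Taking expectations and using stationarity, we obtain $\mathbb EX_r\le C/\Lambda$, and so
$$\mathbb E\Phi(G_r^+)-\Phi(G^*)\le C/\Lambda.$$

The function $\Phi$ is decreasing. On $(0,1]$ it satisfies $\Phi''\ge1-\sigma^2/d^2>0$. Together with Step 1, this gives $\mathbb E(G_r-G^*)^2\le C/\Lambda$. In particular, $\Pr(n_r<\sigma G^*/2)\le C/\Lambda$. By (12),
$$\mathbb E|x_r|^2\le C/\Lambda,\qquad\Delta\le C/\Lambda,\qquad\nu(\emptyset)+|\nu(1)-q_2|\le C/\Lambda.$$

*Step 4: the regret.* We show that $s_0$ is optimal in the idealized game with $\nu(1)=q_2$ and $\nu(\emptyset)=0$. By Lemma 10, it suffices to compare it with strategies that never abandon.

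Under $s_0$, let $F_t$ be the advantage at age $t$ of having just seen a good action. Then
$$F_t=q_1w_t+(q_1-q_2)F_{t+1}\ge q_1w_t.$$
Consider an agent that has not just seen a good action. Above a common baseline, Obs is worth $q_2F_{t+1}$, while any other move is worth at most $p(w_t+F_{t+1})$. By (1) and the assumption on $p$,
$$(q_2-p)F_{t+1}\ge\tfrac14(1-c)^3(1-d)w_t\ge pw_t.$$
So $s_0$ is optimal.

Passing to $s_\iota$ and the actual $\nu$ changes the law of the first $t$ rounds by at most $Ct/\Lambda$ in total variation, under any deviation as well. Hence $\varepsilon_k^*\le Ck/\Lambda$. Corollary 1 gives $\varepsilon\le C/\Lambda$. □

## 10 Conclusion

### 10.1 Properties of Cultaptation

Keeping good actions and replacing poor ones makes observation informative. It also concentrates the population on fewer actions. Theorem 1 shows that fluctuations can be kept below order $1/\ln M$ only by innovating at a rate of at least that order. Under (A) or (B), Theorem 2 shows that self-interested agents innovate at most in proportion to the fluctuations. Together, these facts force every symmetric equilibrium to fluctuate.

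A constant $\pi_{\rm Obs}$ remains a useful approximation. Corollary 1 bounds its error by a multiple of $\Delta+M^{-1/2}$. In these games, however, the equilibrium variance can decrease at most logarithmically with the size of the game.

### 10.2 Future Work

The constants in Theorems 1 and 2 come from compactness arguments, so they give no numerical bound for the tournament's 100 agents. We have not treated games with more than two values and rapid change, or observations that report outdated utilities.

Theorem 3 concerns approximate equilibria. We do not know when $\Delta$ tends to zero at exact equilibria. It also remains open whether equilibrium fluctuations must be carried by a few popular actions, or can instead come from collective oscillations in a diverse population.

## References

[1] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Transactions on Information Theory*, 55:4040–4050, 2009.

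[2] S. Bikhchandani, D. Hirshleifer, and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 100:992–1026, 1992.

[3] J.-P. Bouchaud and M. Mézard. Wealth condensation in a simple model of economy. *Physica A*, 282:536–545, 2000.

[4] R. Carr, E. Raboin, A. Parker, and D. Nau. Theoretical and experimental analysis of an evolutionary social-learning game. University of Maryland, 2012.

[5] E. Çinlar. Markov renewal theory. *Advances in Applied Probability*, 1:123–187, 1969.

[6] M. Enquist, K. Eriksson, and S. Ghirlanda. Critical social learning: A solution to Rogers's paradox of nonadaptive culture. *American Anthropologist*, 109:727–734, 2007.

[7] R. A. Fisher. *The Genetical Theory of Natural Selection*. Clarendon Press, 1930.

[8] X. Gabaix. The granular origins of aggregate fluctuations. *Econometrica*, 79:733–772, 2011.

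[9] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3:170–174, 1952.

[10] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 22:131–145, 1976.

[11] R. Lévy, M. Pęski, and N. Vieille. Stationary social learning in a changing environment. arXiv:2201.02122, 2022.

[12] S. Maslov and K. Sneppen. Diversity waves in collapse-driven population dynamics. arXiv:1503.00529, 2015.

[13] S. Mori, K. Nakayama, and M. Hisakado. Phase transition of social learning collectives and "Echo chamber". arXiv:1607.01944, 2016.

[14] K. Nakayama, M. Hisakado, and S. Mori. Nash equilibrium of social-learning agents in a restless multiarmed bandit game. *Scientific Reports*, 7:1937, 2017.

[15] L. Rendell et al. Why copy others? Insights from the social learning strategies tournament. *Science*, 328:208–213, 2010.

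[16] L. Rendell et al. How copying affects the amount, evenness and persistence of cultural knowledge: Insights from the social learning strategies tournament. *Philosophical Transactions of the Royal Society B*, 366:1118–1128, 2011.

[17] A. R. Rogers. Does biology constrain culture? *American Anthropologist*, 90:819–831, 1988.

## A Proofs for the Idealized Game

### A.1 Keeping the Best Action

**Lemma 9.** *Raising the distribution of a known action's utility in the stochastic order does not lower the optimal value.*

*Proof.* Couple the real action with a lower virtual one, using the same redraws. Tell the agent the virtual utility whenever it is told the real one. This leaves the optimal value unchanged, because the real utility determines the law of the action's future. The agent can now follow an optimal plan for the virtual action, and it earns at least as much in every round. □

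**Lemma 10.** *Let $\nu$ be a distribution on $V$. If $|V|=2$, or if $c$ is sufficiently small in terms of $\pi$ and $d$, an optimal strategy almost surely never abandons.*

*Proof.* Suppose first that $c$ is small. At a first abandonment, at age $t$, every other known action was last seen below $v_{\max}$. The chosen move therefore has expected payoff at most $v_{\max}-\kappa$, where $\kappa$ depends only on $\pi$. Its total value is at most $v_{\max}W_t-\kappa w_t$. Keeping the action forever is worth at least $v_{\max}W_t-cv_{\max}w_t/d^2$, which is more.

Now let $V$ consist of a low and a high value, and let $p=\pi(v_{\max})$. Call an action *live* if the agent has seen it high and it has been high ever since. Enlarge the game by telling the agent, after each round, which live actions have turned low.

Every known action that is not live was last reported low. Its probability of being high is thus at most $p$ and increases with time. The proof of Lemma 9 applies in the enlarged game, since the virtual action is live only when the real one is.

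Let $\rho$ be the expected payoff of exploiting a live action. Every other move has smaller expected payoff. Let $Q_t$ be the optimal value from age $t$ in a given information state. Postponing a plan by one round shows that
$$Q_{t+1}\ge Q_t-\rho\sum_{j\ge t}(w_j-w_{j+1})=Q_t-w_t\rho.\tag{14}$$

We claim that exploiting a live action beats any other move, of expected payoff $\rho'$, by at least $(w_t-w_{t+1})(\rho-\rho')$. Set the weights to zero beyond a finite horizon and use backward induction. The claim for the original weights follows by letting the horizon grow.

Let $\tau\ge t$ be the age at which the last of the currently live actions turns low. By induction, after either move the agent may optimally exploit those actions at ages $t+1,\dots,\tau$. These rounds pay the same in both cases. Condition on the histories of those actions.

Suppose that the agent makes the other move, which concerns an action $a$. Let $b$ be the probability that $a$ is high at age $\tau$. Revealing its utility at that age can only help. So the continuation value is at most
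$$X=b\,Q_{\tau+1}(a\text{ live})+(1-b)\,Q_{\tau+1}(a\text{ just seen low}),$$
where no other action is live.

If the agent exploits a live action instead, it can make a corresponding move at age $\tau+1$. It exploits $a$ if $a$ was already known, and otherwise makes the learning move more likely to reveal a high utility. This reveals a high utility with probability at least $b$, and pays at least $\rho'$ in expectation. The extra round only improves the other actions. By Lemma 9 and (14), the continuation value is at least $X-w_{\tau+1}(\rho-\rho')$. The move at age $t$ gained $w_t(\rho-\rho')$, so the claim follows.

An optimal agent in the enlarged game therefore never abandons, and the extra reports tell it nothing new. The two games have the same value at birth. Hence every optimal strategy of the original game is optimal in the enlarged one, and never abandons. □

### A.2 Proof of Proposition 2

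Lemma 10 gives $\ell^*=0$, and comparison with I1 gives $n^*>0$. By (4), $\nu\ge c\pi$. Hence every move reveals each value $v$ with probability at least $c\pi(v)$. In case (B), the constants below depend only on $\pi$ and $d$, and $c_0$ is chosen small enough for each step and for Lemma 10.

**Agents learn more than once.** In case (A), suppose that $n^*=1-d$. Then each agent keeps its first action, whose initial utility has a law that is a mixture of $\nu$ and $\pi$. Equation (4) gives $\nu-\pi=\omega(\nu-\pi)$ for some $\omega<1$. So $\nu=\pi$ and I1 is optimal in the solitary game, a contradiction.

In case (B), use (1) to choose $2\le t_0<t_1$ with
$$\bar vW_{t_0+1}>v_{\min}W_{t_0}+v_{\max}W_{t_1+1}.$$
We claim that
$$\Pr(\text{the agent learns at some age in }[2,t_1])\ge c^2.\tag{15}$$
Suppose not. The agent sees $v_{\min}$ at age $t_0-1$ with probability at least $c\pi(v_{\min})$. Given this event, with probability $1-O(c)$ it exploits that action, unchanged, through age $t_1$. Its conditional value from age $t_0$ is then at most $v_{\min}W_{t_0}+v_{\max}W_{t_1+1}+O(c)$. Innovating and keeping the new action is worth $\bar vW_{t_0+1}$, which is more. This proves (15), and hence $n^*<1-d$.

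**A threshold property in case (B).** Let $\bar t=\lfloor c^{-1/3}\rfloor$. An agent's *record* is the highest of the last-seen utilities of its actions. Compare with the game in which utilities stay forever at their last-seen values. At ages $t\le\bar t$, the value of any move changes by at most
$$\sum_{j\ge t}w_jcj^2v_{\max}\le Cc^{1/3}w_t.$$

In that game, the optimal value $Q_t(b)$ depends only on the record $b$ and is nondecreasing in it. The advantage of exploiting the record over a learning move with random outcome $v$ is
$$w_tb+\mathbb E\min\{0,\,Q_{t+1}(b)-Q_{t+1}(v)\}.$$
This increases by at least $w_t$ times any increase in $b$. For small $c$, we conclude the following about the original game at ages $2\le t\le\bar t$:

(T) Only actions that attain the record are exploited. If an agent with some record learns at age $t$ with positive probability, then no agent with a lower record exploits at that age.

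In case (A), put $\bar t=\infty$.

**Proof of (10).** Fix $v>v_{\min}$. Let $V^+=\{v'\in V:v'\ge v\}$, $p=\pi(V^+)$ and $p'=\nu(V^+)$. Suppose that $p'\le p$, and recall that $p'\ge cp$.

Let $E_t$ be the event that the agent exploits at age $t$. Put
$$\Sigma_t=\Pr(E_t,\text{ and the exploited action has coming utility in }V^+)-p'\Pr(E_t).$$
Equation (4) says that $\sum_{t\ge2}g_t\Sigma_t=0$. We show that this sum is positive.

Call the agent *rich* if its record lies in $V^+$, and let $\beta_t$ be the probability that it is rich on reaching age $t$. Let $t^*$ be the first age at which a rich agent learns with positive probability. In case (A), $t^*=\infty$ by Lemma 10.

Up to age $\min(t^*,\bar t)$, a rich agent has exactly one action last seen in $V^+$, and saw it in the previous round. In this range, $\beta_2\ge p'$ and $\beta_{t+1}\ge(1-c)\beta_t+cp$, so $\beta_t\ge p'$. At least two change stages separate the previous sighting of an exploited action from its coming utility, and exactly two do so for a rich agent. Since $p\ge p'$, for $t\le\min(t^*,\bar t)$ we get
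$$\Sigma_t\ge(1-c)^2\big[\Pr(E_t,\text{ rich})-p'\Pr(E_t)\big].$$
Consequently,
$$\Sigma_t\ge(1-c)^2p'\,(1-\Pr(E_t))\qquad(2\le t<t^*,\ t\le\bar t).\tag{16}$$
In case (A), this makes the sum positive, because $n^*<1-d$.

In case (B), suppose that $t^*\le\bar t$. By (T), only rich agents exploit at age $t^*$, so $\Sigma_{t^*}\ge0$. Every other agent learns at that age. So the probability of being rich at age $t^*$, or becoming so in that round, is at least $p'(2-p')\ge p'(2-p)$.

The relevant action is not redrawn by age $\bar t$ with probability at least $1-c\bar t$. Also, (T) gives $\Pr(E_t,\text{ rich})\ge\Pr(E_t)\beta_t$. Therefore
$$\Sigma_t\ge p'\Pr(E_t)\big[(1-c\bar t)^2(2-p)-1\big]\ge\kappa p'\Pr(E_t)\qquad(t^*<t\le\bar t).\tag{17}$$

All terms with $t\le\bar t$ are thus nonnegative. If $t^*>t_1$, then (15) and (16) show that they contribute at least $\kappa c^2p'$. If $t^*\le t_1$, the same follows from (17) at age $t^*+1$, since $\Pr(E_t)\ge c\pi(v_{\max})$ by Lemma 10. The terms with $t>\bar t$ contribute at least $-p'(1-d)^{\bar t}$, and $(1-d)^{\bar t}=o(c^2)$ as $c\to0$. So the sum is positive for small $c$, a contradiction. □

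### A.3 Proof of Lemma 8

Fix any history at which the agent is about to move at age $t$, and let $Q$ be its optimal value. Let $J(v)$ be the optimal value from age $t+1$ if it now learns a new action with utility $v$. Let $J(\emptyset)$ be that value if it learns nothing. All these values lie in $[0,Cw_t]$, and $J$ is nondecreasing on $V$ by Lemma 9. Put
$$\omega=(J(v_{\max})-J(v_{\min}))/w_t.$$

First, $Q\ge J(\emptyset)+\kappa_2w_t$ for a constant $\kappa_2>0$. If the agent knows an action, it can exploit it for an expected payoff of at least $c\bar v$ and ignore the outcome. If it knows none, starting its plan one round earlier gives $J(\emptyset)\le(1-d)Q$, while $Q\ge\bar vw_{t+1}$.

Next, take an optimal plan for $J(v_{\min})$. Let $t+\tau$ be the first age at which it exploits the new action, with $\tau=\infty$ if it never does. The time $\tau$ is independent of that action's redraws. An agent without the action can follow the plan until then, so
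$$J(v_{\min})-J(\emptyset)\le Cw_t\,\mathbb E(1-d)^\tau.$$
In the coupling of Lemma 9, an agent whose new action has utility $v_{\max}$ earns an extra $v_{\max}-v_{\min}$ at age $t+\tau$ if there has been no redraw. By (1),
$$\omega\ge\kappa\,\mathbb E\big((1-c)(1-d)/2\big)^\tau.$$
Write $(1-c)(1-d)/2=(1-d)^b$, where $b>1$. Jensen's inequality gives $\mathbb E(1-d)^\tau\le C\omega^{1/b}$. The value of Inv is therefore at most
$$J(v_{\max})\le J(\emptyset)+(\omega+C\omega^{1/b})w_t.$$

If $\omega$ is below a suitable constant $\omega_0>0$, Inv falls short of $Q$ by at least $\kappa_2w_t/2$. If $\omega\ge\omega_0$, then (10) and summation by parts give
$$\sum_v(\nu^\infty-\pi)(v)J(v)\ge\kappa\omega_0w_t,$$
where $\kappa$ depends on $\nu^\infty$. For $\nu$ close to $\nu^\infty$, Obs then beats Inv by at least half this amount.

Thus Inv loses at least $\kappa w_t$ at every history. Since $W_t\le w_t/d$, we get $\varepsilon_t^*\ge\kappa d\Pr(\text{Inv at age }t)$. Multiply by $g_t$ and sum over $t$. □
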